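# Near-Optimal Deterministic Oracle Complexity for Robust Multiobjective Optimization under Bounded Type II Generalized Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we determine how much harder robust multiobjective optimization becomes when convexity is replaced by the type II generalized convexity of Chen, Köbis and Yao. The decision set is compact and convex, and the constraints are concave in the uncertain parameters. The directions in the definition of generalized convexity are assumed to be bounded and tangent to the decision set, but they are unknown and may depend on the scenario. For data with Lipschitz gradients, an $\varepsilon$-feasible and globally $\varepsilon$-weakly efficient point is found with $O(\varepsilon^{-3/2})$ gradient evaluations. For Lipschitz and weakly convex data, it is found with $O(\varepsilon^{-3})$ calls of a worst-case scenario oracle. Both bounds hold up to logarithmic factors and do not depend on the dimensions. We then prove that no deterministic method can improve either exponent in high dimension, even for one constraint with affine uncertainty. The corresponding orders for convex problems are $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

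**Keywords** Robust multiobjective optimization · Generalized convexity · Robust duality · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C17 · 90C26 · 90C29 · 90C60

## 1 Introduction

Robust optimization protects a decision against every realization of the data in a given uncertainty set; see [1]. Convexity plays two roles in this theory. It makes optimality conditions sufficient and dual problems exact [2], and it allows robust counterparts to be solved efficiently. The first role has been extended to many classes of generalized convex functions. It is natural to ask how much of the second role survives in these classes.

Hanson [3] observed that the vector $x-y$ in the gradient inequality can be replaced by another direction without losing the sufficiency of the Kuhn–Tucker conditions. Martin [4] identified the variant of this property that is equivalent to Wolfe weak duality. Chuong [5] used such assumptions for robust nonsmooth multiobjective problems. Chen, Köbis and Yao [6] introduced type I and type II generalized convexity with respect to an ordering cone. Under the weaker type II property, they derived sufficient optimality conditions and Mond–Weir and Wolfe duality theorems. These results have the same form as in the convex case, but they give no estimate of the work needed to find a solution.

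For one convex robust constraint, this work is known. Accuracy $\varepsilon$ costs on the order of $\varepsilon^{-2}$ subgradients of the worst-case function [7], or $\varepsilon^{-1}$ gradients of a smooth convex–concave constraint function [8,9]. Methods for several convex robust constraints were given by Ben-Tal et al. [10] and by Postek and Shtern [11]. Without convexity, the usual goal is stationarity. Carmon et al. [12] proved lower bounds for finding stationary points, and Lin et al. [13] and Ostrovskii et al. [14] developed fast methods for nonconvex–concave minimax problems. Li et al. [15] and Zhang et al. [16] obtained lower bounds in the strongly concave case. Those bounds concern stationary points of the worst-case function, and no generalized convexity is required of the individual scenarios.

Recently, Yue et al. [17] showed that the gradient method cannot be accelerated on Polyak–Łojasiewicz functions. Fatkhullin et al. [18,19] studied problems that become convex after an unknown change of variables. For constraints without uncertainty, the rates in [19] are $\varepsilon^{-3}$ in the weakly convex case and $\varepsilon^{-1}$ in the smooth case, up to logarithms. Further results under this hidden convexity concern Gauss–Newton methods [20] and online learning [21]. To our knowledge, the optimal complexity of generalized convex robust problems has not been determined.

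This paper determines it, up to logarithmic factors, for deterministic methods in high dimension. We consider the problem of [6] on a compact convex set of diameter at most $D$, and require the type II directions to be tangent to this set and of length at most $D$. Let $L$ be the constant of smoothness or weak convexity, and put $\kappa=LD^2/\varepsilon$. When the Lipschitz constants are at most $LD$ and the uncertainty sets have diameter at most $D$, the optimal orders are as follows.

| Data and oracle | One convex constraint [7–9] | Type II problems |
|---|---|---|
| Smooth data, gradient oracle | $\kappa$ | $\kappa^{3/2}$ |
| Weakly convex data, worst-case oracle | $\kappa^{2}$ | $\kappa^{3}$ |

The two lower bounds are the main contribution. Both come from one family of examples, in which all scenarios share a descent direction at every point, but this direction is expensive to find and has to be found many times. The upper bounds adapt known proximal and smoothing techniques. They need neither convexlikeness nor a constraint qualification, and the number of constraints enters the number of oracle calls only through logarithms.

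The rest of the paper is arranged as follows. Section 2 describes the problem and the oracles, and gives a quantitative form of weak duality. The upper bounds are proved in Sect. 3. The hard examples are constructed in Sect. 4, and the lower bounds are derived in Sect. 5. Section 6 contains conclusions and open questions.

## 2 Preliminaries

All norms are Euclidean. Let $Q\ne\mathbb R^k$ be a closed convex cone in $\mathbb R^k$ with dual cone $Q^*$, and fix $e\in\operatorname{int}Q$. Let $X\subseteq\mathbb R^n$ and $V_i\subseteq\mathbb R^{n_i}$, $i=1,\dots,m$, be nonempty, compact and convex. The tangent and normal cones of $X$ at $y$ are denoted by $T_X(y)$ and $N_X(y)$.

Let $f:\mathbb R^n\to\mathbb R^k$ be locally Lipschitz. Let each $g_i:\mathbb R^n\times V_i\to\mathbb R$ be continuous, locally Lipschitz in the first argument and concave in the second. We study the robust multiobjective problem

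$$
\min f(x)\quad\text{s.t.}\quad x\in X,\quad g_i(x,v_i)\le0\quad\forall v_i\in V_i,\ i=1,\dots,m. \tag{RMOP}
$$

Its feasible set $F$ is assumed to be nonempty. The symbol $\partial$ denotes Clarke's subdifferential [22], and $\partial f(y)$ is the set of matrices whose $j$th row belongs to $\partial f_j(y)$.

**Definition 2.1** A point $\bar x\in F$ is *weakly robust efficient* iff no $x\in F$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$.

We select such points by the scalarization of Pascoletti and Serafini [23]. Given a reference point $a\in\mathbb R^k$, set

$$
V_0:=\{\lambda\in Q^*:\lambda^\top e=1\},\qquad g_0(x,\lambda):=\lambda^\top(f(x)-a).
$$

The set $V_0$ is nonempty, compact and convex. Define

$$
\varphi_i(x):=\max_{v_i\in V_i}g_i(x,v_i)\quad(0\le i\le m),\qquad t^*:=\min_{x\in F}\varphi_0(x).
$$

**Definition 2.2** A point $x\in X$ is an *$\varepsilon$-solution* of (RMOP) iff $\varphi_0(x)\le t^*+\varepsilon$ and $\varphi_i(x)\le\varepsilon$ for $i=1,\dots,m$.

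If $x$ is an $\varepsilon$-solution, then no $x'\in F$ satisfies $f(x')-f(x)+\varepsilon e\in-\operatorname{int}Q$. Conversely, every weakly robust efficient point $\bar x$ is a $0$-solution for $a=f(\bar x)$.

**Definition 2.3** The pair $(f,g)$ is *type II generalized convex on $X$ with bound $D$* iff the following holds. For all $x\in F$, $y\in X$, $v_i\in V_i$, $A\in\partial f(y)$ and $\zeta_i\in\partial_xg_i(y,v_i)$, there is $d\in T_X(y)$ with $\|d\|\le D$ such that

$$
f(x)-f(y)-Ad\in Q,\qquad g_i(y,v_i)+\zeta_i^\top d\le0,\quad i=1,\dots,m. \tag{1}
$$

Without the restrictions $d\in T_X(y)$ and $\|d\|\le D$, this is [6, Definition 2.7] at every $y\in X$. In the stronger type I property of [6], the zero in (1) is replaced by $g_i(x,v_i)$.

**Example 2.1** Let $c$ be a $C^1$ diffeomorphism defined near $X$ such that $c(X)$ is convex. Suppose that $f\circ c^{-1}$ is $C^1$ and $Q$-convex, and that all functions $g_i(c^{-1}(\cdot),v_i)$ are $C^1$ and convex. Then Definition 2.3 holds with $d=\nabla c(y)^{-1}(c(x)-c(y))$ and a finite $D$. The convex case corresponds to $d=x-y$.

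Given $D,G,L,R>0$, we use the following assumptions.

**(A1)** $\operatorname{diam}X\le D$, and $(f,g)$ is type II generalized convex on $X$ with bound $D$.

**(A2)** For $0\le i\le m$ and $v_i\in V_i$, the function $g_i(\cdot,v_i)+\frac L2\|\cdot\|^2$ is convex on an open convex set containing $X$. The subgradients of $g_i(\cdot,v_i)$ at points of $X$ have norm at most $G$.

**(A3)** For $0\le i\le m$, $\operatorname{diam}V_i\le R$ and $g_i$ is continuously differentiable near $X\times V_i$. On $X\times V_i$, its gradient is $L$-Lipschitz and $\|\nabla_xg_i\|\le G$.

A *method* knows $X$, $V_i$, $Q$, $e$, $a$, $\varepsilon$ and the constants. It may perform arbitrary computations, but it accesses the functions only through one of two oracles.

- The *gradient oracle* receives $x\in X$ and $v_i\in V_i$, $0\le i\le m$. It returns the values $g_i(x,v_i)$ and the gradients with respect to both arguments.
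- The *worst-case oracle* receives $x\in X$. For $0\le i\le m$, it returns a maximizer $v_i$ of $g_i(x,\cdot)$, the value $\varphi_i(x)$ and an element of $\partial_xg_i(x,v_i)$. The method has no control over these choices.

In particular, a method is never given the directions $d$ in (1).

For $t\in\mathbb R$, put $g_0^t:=g_0-t$ and $g_i^t:=g_i$ for $i\ge1$, and let

$$
\Phi_t:=\max\{\varphi_0-t,\varphi_1,\dots,\varphi_m\}.
$$

Let $\Delta$ be the unit simplex of $\mathbb R^{m+1}$. Our upper bounds use generalized convexity only through the next lemma.

**Lemma 2.1** (Quantitative weak duality) *Assume (A1). Let $t\ge t^*$, $z\in\mathbb R^n$, $\mu\in\Delta$ and $v_i\in V_i$ for $0\le i\le m$. If $y$ minimizes $\sum_{i=0}^m\mu_ig_i^t(\cdot,v_i)+L\|\cdot-z\|^2$ on $X$, then*

$$
\sum_{i=0}^m\mu_ig_i^t(y,v_i)\le2LD\|y-z\|.
$$

*Proof* By the Fermat rule and the sum rule [22], there are $A\in\partial f(y)$ and $\zeta_i\in\partial_xg_i(y,v_i)$ such that $\zeta:=\mu_0A^\top v_0+\sum_{i\ge1}\mu_i\zeta_i$ satisfies $-\zeta-2L(y-z)\in N_X(y)$. Choose $x\in F$ with $\varphi_0(x)=t^*$, and take $d$ as in (1). Since $v_0\in Q^*$,

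$$
g_0^t(y,v_0)+v_0^\top Ad\le g_0(x,v_0)-t\le0.
$$

Together with the other inequalities in (1), this gives $\sum_i\mu_ig_i^t(y,v_i)\le-\zeta^\top d$. Since $d\in T_X(y)$, we have $-\zeta^\top d\le2L(y-z)^\top d\le2LD\|y-z\|$. □

The following estimate for the accelerated gradient method is essentially known [24,25]. We include the short proof.

**Lemma 2.2** *Let $Z$ be a compact convex subset of a Euclidean space, and let $w^*$ maximize $P:Z\to\mathbb R$. Suppose that a mapping $p$ satisfies*

$$
0\le P(w)+\langle p(w),w'-w\rangle-P(w')\le\tfrac\beta2\|w'-w\|^2\quad\forall w,w'\in Z. \tag{2}
$$

*Starting from $w_0\in Z$ and using $N$ evaluations of $p$ with error at most $\delta$, one can find $w_N\in Z$ such that*

$$
P(w^*)-P(w_N)\le\frac{2\beta\|w_0-w^*\|^2}{N^2}+2\delta\operatorname{diam}Z.
$$

*Proof* Put $u_0=w_0$ and $\theta_j=2/(j+1)$. Let $\tilde p_j$ be the computed value of $p$ at $(1-\theta_j)w_{j-1}+\theta_ju_{j-1}$. Let $u_j$ be the projection of $u_{j-1}+\tilde p_j/(\beta\theta_j)$ onto $Z$, and set $w_j=(1-\theta_j)w_{j-1}+\theta_ju_j$. By (2) and the projection inequality, $E_j:=P(w^*)-P(w_j)$ satisfies

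$$
E_j\le(1-\theta_j)E_{j-1}+\tfrac{\beta\theta_j^2}2\big(\|u_{j-1}-w^*\|^2-\|u_j-w^*\|^2\big)+\theta_j\delta\operatorname{diam}Z.
$$

Divide by $\theta_j^2$ and sum over $j$. The claim follows because $\theta_1=1$, $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge2$, and $\theta_N^2\sum_{j=1}^N\theta_j^{-1}\le2$. □

A *halving procedure* receives $t\in\mathbb R$, $\gamma>0$ and $z\in X$. It either returns $x\in X$ with $\Phi_t(x)\le\gamma$ or reports failure. It is not allowed to fail when $t\ge t^*$ and $\Phi_t(z)\le2\gamma$.

**Lemma 2.3** *Let $\operatorname{diam}X\le D$, let every $\varphi_i$ be $G$-Lipschitz on $X$, and let $0<\varepsilon\le GD$. Put $J=\lceil\log_2(GD/\varepsilon)\rceil$. If a halving procedure uses at most $N(\gamma)$ calls, then an $\varepsilon$-solution can be found with at most $1+(J+3)\sum_{j=0}^JN(2^{j-1}\varepsilon)$ calls.*

*Proof* Fix $x_0\in X$. To test a value $t$, start at $x_0$ and apply the procedure successively with $\gamma=2^{J-1}\varepsilon,\dots,\varepsilon/2$. If $t\ge t^*$, then $\min_X\Phi_t\le0$ and hence $\Phi_t(x_0)\le GD$. In that case the test succeeds.

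One call gives $\varphi_0(x_0)$, and $t^*$ lies within $GD$ of this number. Test the upper end of this interval, and then bisect $J+2$ times. This yields $t_-\le t^*$ and a successfully tested value $t_+\le t_-+\varepsilon/2$. The point returned for $t_+$ is an $\varepsilon$-solution. □

## 3 Upper Complexity Bounds for (RMOP)

In this section, we construct a halving procedure for each oracle. As in [11], we combine multipliers and scenarios into the variable $w=(\mu,s)$, where $s_i=\mu_iv_i$. Define

$$
\overline W:=\{(\mu,s):\mu\in\Delta,\ s_i\in\mu_iV_i\},\qquad \mathcal L(x,w):=\sum_{i=0}^m\mu_ig_i^t(x,s_i/\mu_i).
$$

Terms with $\mu_i=0$ are zero. The set $\overline W$ is compact and convex, $\mathcal L$ is continuous and concave in $w$, and $\Phi_t=\max_{w\in\overline W}\mathcal L(\cdot,w)$. The constants hidden in $O(\cdot)$ are absolute.

**Theorem 3.1** (Upper bound for the gradient oracle) *Assume (A1) and (A3), and let $0<\varepsilon\le GD$. Put $\Theta:=\log\big((m+2)(G+LD+LR)^2/(L\varepsilon)\big)$. A deterministic method finds an $\varepsilon$-solution with*

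$$
O\left(\frac{(G+LD)^2}{L\varepsilon}\Big(1+\frac{G+LR}{\sqrt{L\varepsilon}}\Big)\Theta^6\right)
$$

*calls of the gradient oracle.*

*Proof* After translating the scenario variables, we may assume that $0\in V_i$ for all $i$. Fix $t$ and $\gamma\in[\varepsilon/2,GD]$, and put

$$
\tau:=\frac{\gamma}{8(1+\log(m+1))},\qquad \rho:=\frac{\tau}{4(G+LD)},\qquad \eta:=\frac{L\rho^2}{2(G+LD)}.
$$

Define

$$
\psi_i(x):=\max_{v_i\in V_i}\Big\{g_i^t(x,v_i)-\frac{\tau\|v_i\|^2}{R^2}\Big\},\qquad S(x):=\tau\log\sum_{i=0}^m\exp(\psi_i(x)/\tau).
$$

These functions are $G$-Lipschitz on $X$, and

$$
\Phi_t-\tau\le\max_i\psi_i\le\Phi_t,\qquad \max_i\psi_i\le S\le\Phi_t+\gamma/8. \tag{3}
$$

*Step 1: The procedure.* At the current point $z$, compute numbers $\alpha_i\in[\psi_i(z)-\tau/4,\psi_i(z)]$. By Lemma 2.2, applied to all $i$ simultaneously, this takes $O(1+R\sqrt{L/\tau})$ calls. If $\max_i\alpha_i\le\gamma/2$, return $z$. Then $\Phi_t(z)\le\gamma$ by (3).

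Otherwise, let $\bar\mu\in\Delta$ be proportional to $(\exp(\alpha_i/\tau))_i$, and set

$$
W:=\{w\in\overline W:\bar\mu_i/3\le\mu_i\le3\bar\mu_i\ \ \forall i\},\qquad
\omega(w):=\tau\sum_{i=0}^m\Big(\mu_i\log\mu_i+\frac{\|s_i\|^2}{R^2\mu_i}\Big).
$$

The function

$$
H(x,w):=\mathcal L(x,w)-\omega(w)+L\|x-z\|^2
$$

is $L$-strongly convex in $x$ and concave in $w$. Let $(\hat x,\hat w)$ be a saddle point of $H$ on $X\times W$. Compute $\tilde x\in X$ with $\|\tilde x-\hat x\|\le\eta$, as described in Step 3. Move to the projection $z^+$ of $\tilde x$ onto the closed ball $B(z,\rho)$. This point lies on the segment $[z,\tilde x]\subseteq X$. Report failure if the stopping test is still not met after $\lceil4\gamma/(L\rho^2)\rceil$ moves.

*Step 2: Correctness.* Let $t\ge t^*$, and suppose that the procedure does not stop at $z$. Then $\Phi_t(z)>\gamma/2$ and $S(z)>\gamma/2$.

The number $S(x)$ is the maximum of $\sum_i\mu_i(\psi_i(x)-\tau\log\mu_i)$ over $\Delta$, and the maximizing weights are proportional to $\exp(\psi_i(x)/\tau)$. For $x\in X\cap B(z,\rho)$, we have $|\psi_i(x)-\alpha_i|\le\tau/2$, so these weights lie within a factor $3$ of $\bar\mu$. Hence

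$$
S(x)=\max_{w\in W}\{\mathcal L(x,w)-\omega(w)\}\quad\forall x\in X\cap B(z,\rho). \tag{4}
$$

If $\|\hat x-z\|\le\rho$, then (3), (4) and Lemma 2.1 would give

$$
\Phi_t(z)\le G\rho+\tau+\mathcal L(\hat x,\hat w)-\omega(\hat w)\le(G+2LD)\rho+\gamma/8<\gamma/2,
$$

which is false. Thus the projection $z^*$ of $\hat x$ onto $B(z,\rho)$ satisfies $\|z^*-z\|=\rho$.

The convex function $\max_{w\in W}H(\cdot,w)$ is minimized at $\hat x$, so its value at $z^*$ is at most its value at $z$. By (4), $S(z^*)\le S(z)-L\rho^2$. Since $\|z^+-z^*\|\le\eta$, it follows that

$$
S(z^+)\le S(z)-L\rho^2/2.
$$

If $\Phi_t\le2\gamma$ at the initial point, then $S\le17\gamma/8$ there. The procedure therefore stops within the allowed number of moves.

*Step 3: Computing $\tilde x$.* Equip the space of the variable $w$ with the Euclidean norm

$$
|w|^2:=\sum_{i=0}^m\bar\mu_i^{-1}\big(\mu_i^2+R^{-2}\|s_i\|^2\big),
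$$

and take gradients in $w$ with respect to the corresponding inner product. On $W$ we have $|w|^2\le6$, so $\operatorname{diam}W\le5$.

Let $w,w'\in W$ have scenarios $v_i,v_i'$. The first-order Taylor polynomial of $\mathcal L(x,\cdot)$ at $w$, evaluated at $w'$, equals

$$
\sum_i\mu_i'\big[g_i^t(x,v_i)+\nabla_vg_i(x,v_i)^\top(v_i'-v_i)\big].
$$

Since $\mu_i'(v_i'-v_i)=s_i'-s_i-(\mu_i'-\mu_i)v_i$, this exceeds $\mathcal L(x,w')$ by at most

$$
\frac L2\sum_i\mu_i'\|v_i'-v_i\|^2\le3LR^2|w'-w|^2. \tag{5}
$$

The partial derivatives of $\mathcal L$ in $\mu_i$ and $s_i$ are $g_i^t-v_i^\top\nabla_vg_i$ and $\nabla_vg_i$. Since $\sum_i\bar\mu_i=1$, the gradient $\nabla_wH$ is Lipschitz in $x$ with constant $B:=\sqrt2(G+LR)$. The second derivative of $\omega$ in a direction $\dot w=(\dot\mu,\dot s)$ is

$$
\tau\sum_i\mu_i^{-1}\big(\dot\mu_i^2+2R^{-2}\|\dot s_i-\dot\mu_iv_i\|^2\big)\in\big[\tfrac\tau9|\dot w|^2,\ 15\tau|\dot w|^2\big]. \tag{6}
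$$

Let $x(w)$ minimize $H(\cdot,w)$ on $X$, and put $P(w):=H(x(w),w)$ and $p(w):=\nabla_wH(x(w),w)$. The first inequality in (2) follows from concavity. By (5), (6) and strong convexity in $x$, every $x\in X$ satisfies

$$
\begin{aligned}
H(x,w')\ge{}&P(w)+\langle p(w),w'-w\rangle+\tfrac L2\|x-x(w)\|^2\\
&-B\|x-x(w)\|\,|w'-w|-\tfrac12(6LR^2+15\tau)|w'-w|^2.
\end{aligned}
$$

Minimizing over $x$ gives the second inequality in (2), with $\beta:=8(G+LR)^2/L+15\tau$.

The function $P$ is $(\tau/9)$-strongly concave and is maximized at $\hat w$. Moreover, $P(\hat w)\ge H(\hat x,w)$. Hence $E(w):=P(\hat w)-P(w)$ satisfies

$$
E(w)\ge\tfrac\tau{18}|w-\hat w|^2,\qquad E(w)\ge\tfrac L2\|x(w)-\hat x\|^2. \tag{7}
$$

Apply Lemma 2.2 repeatedly, with $N=\lceil12\sqrt{\beta/\tau}\rceil$ and $\delta=L\eta^2/224$. By (7), each run replaces the error $E$ by at most $\min\{\tau,E/4\}+10\delta$. After $j$ runs, the error is at most $4^{1-j}\tau+14\delta$. Thus $O(\log(2+\tau/(L\eta^2)))$ runs give $E(w)\le L\eta^2/8$, and then $\|x(w)-\hat x\|\le\eta/2$.

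It suffices to compute each required point $x(w)$ within distance $\min\{\delta/B,\eta/2\}$. The function $H(\cdot,w)$ has condition number at most $3$, so the projected gradient method does this with $O(\log(2+DB/\delta+D/\eta))$ calls. The ratios $\tau/(L\eta^2)$, $DB/\delta$ and $D/\eta$ are bounded by fixed polynomials in $(G+LD+LR)^2/(L\tau)$. Therefore both logarithms are $O(\Theta)$.

*Step 4: Counting.* The procedure makes $O((G+LD)^2\Theta^2/(L\gamma))$ moves. Each move costs $O((1+(G+LR)/\sqrt{L\gamma})\Theta^{5/2})$ calls. Lemma 2.3 and the summation of a geometric series complete the proof. □

**Remark 3.1** Proximal steps combined with an accelerated method for a regularized dual are used in [13,14]. Several robust constraints cause an additional difficulty, because the curvature of $\mathcal L$ can be unbounded as $\mu_i\to0$. The restriction to $W$ removes it. This device rests on the local stability of exponential weights, which was exploited by Carmon et al. [26].

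The next result adapts the Moreau envelope argument of Davis and Drusvyatskiy [27]. Its exponent is known under hidden convexity [18,19].

**Theorem 3.2** (Upper bound for the worst-case oracle) *Assume (A1) and (A2), and let $0<\varepsilon\le\min\{GD,LD^2\}$. A deterministic method finds an $\varepsilon$-solution with*

$$
O\left(\frac{LG^2D^4}{\varepsilon^3}\log\frac{2GD}\varepsilon\right)
$$

*calls of the worst-case oracle.*

*Proof* Put $\theta:=\min\{\gamma/6,\gamma^2/(32LD^2)\}$. At the current point $x$, stop if $\Phi_t(x)\le\gamma$. Otherwise, let $\zeta$ be the subgradient returned for an index attaining $\Phi_t(x)$, and move to the projection $x^+$ of $x-\theta\zeta/G^2$ onto $X$.

Suppose that $t\ge t^*$ and $\Phi_t(x)>\gamma$. Let $\Psi:=\max\{\Phi_t,0\}$ and

$$
\mathcal M(x):=\min_{y\in X}\{\Psi(y)+L\|y-x\|^2\}.
$$

Denote the minimizer by $\hat x$, and put $\rho:=\|\hat x-x\|$ and $\delta:=\Psi(x)-\mathcal M(x)$. Strong convexity gives $\delta\ge L\rho^2/2$. We claim that $\delta\ge\theta$.

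If $\Psi(\hat x)\le\gamma/2$, then $\gamma/2\le\delta+L\rho^2\le3\delta$. Otherwise, $\hat x$ is a local, and hence global, minimizer of the convex function $\Phi_t+L\|\cdot-x\|^2$ on $X$. By the minimax theorem, there is $w\in\overline W$ such that $\mathcal L(\hat x,w)=\Phi_t(\hat x)$ and $\hat x$ minimizes $\mathcal L(\cdot,w)+L\|\cdot-x\|^2$ on $X$. Lemma 2.1 gives $\rho\ge\gamma/(4LD)$, and the claim follows.

By (A2), $\zeta^\top(x-\hat x)\ge\Psi(x)-\Psi(\hat x)-L\rho^2/2\ge\theta$. Consequently,

$$
\mathcal M(x^+)\le\Psi(\hat x)+L\|x-\theta\zeta/G^2-\hat x\|^2\le\mathcal M(x)-L\theta^2/G^2.
$$

Since $0\le\mathcal M\le\Psi$, at most $2\gamma G^2/(L\theta^2)$ moves are possible from a point with $\Phi_t\le2\gamma$. Reporting failure beyond this number gives a halving procedure with

$$
N(\gamma)=O\big(1+G^2/(L\gamma)+LG^2D^4/\gamma^3\big).
$$

The result follows from Lemma 2.3 and the restriction on $\varepsilon$. □

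## 4 A Hard Family of Generalized Convex Constraints

In this section, we construct the functions used in both lower bounds. They consist of $T$ blocks that a method has to explore one after another. Functions that reveal their variables gradually are a standard tool [7,12], and chains nested within chains appear in [15,16]. The additional requirement here is that (1) must hold at every point and for every scenario, including scenarios that are far from the worst case.

Let $T$ and $M$ be positive integers, and put $K:=4M$ and $n_0:=T(K+1)+1$. Write $u\in\mathbb R^{n_0}$ as

$$
u=(\xi_1,y_1,\dots,\xi_T,y_T,\xi_{T+1}),\qquad \xi_j\in\mathbb R,\quad y_j\in\mathbb R^K,
$$

and put $\bar y_j:=K^{-1/2}\sum_{i=1}^Ky_{j,i}$. For $j\le T$, let $d_j\in\mathbb R^{n_0}$ have $\xi_j=1$, all entries of $y_j$ equal to $K^{-1/2}$, and all other entries zero. Let $d_{T+1}$ be the unit vector of the coordinate $\xi_{T+1}$. Thus $\|d_j\|\le\sqrt2$.

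Let $\chi(s):=3s^2-2s^3$ on $[0,1]$, extended by $0$ for $s\le0$ and by $1$ for $s\ge1$. For $y\in\mathbb R^K$, define

$$
q(y):=\frac1K\sum_{i=1}^K\chi(\sqrt K\,y_i),\qquad
r(y):=\frac1K\sum_{i=1}^K\int_0^{\sqrt K\,y_i}\chi(s)\,ds,\qquad
b(y):=1-\chi(4q(y)-1).
$$

Finally, set

$$
h(u):=-\sum_{j=1}^{T+1}\xi_j+\sum_{j=1}^T\big[r(y_j)+b(y_j)(1+\tanh\xi_{j+1})\big]. \tag{8}
$$

The term $r(y_j)$ limits the decrease of $h$ along $d_j$. The factor $b(y_j)$ conceals $\xi_{j+1}$ until more than a quarter of the entries of $y_j$ are positive.

We assign a *level* to each coordinate:

$$
\operatorname{lev}(\xi_j):=(j-1)M+1,\qquad \operatorname{lev}(y_{j,i}):=(j-1)M+\min\{i,M\}.
$$

Let $\mathcal U_s$ be the span of the coordinates of level at most $s$. In particular, $\mathcal U_0=\{0\}$.

**Lemma 4.1** *The function $h$ has the following properties.*

(i) *$\|\nabla h\|\le20\sqrt T$, and $\nabla h$ is $520$-Lipschitz.*

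(ii) *For every $u$, there is $j\le T+1$ with $\nabla h(u)^\top d_j\le-1/2$.*

(iii) *$h(u)-\nabla h(u)^\top u\le21T$ for every $u$.*

(iv) *$h(u)\ge-\xi_{T+1}-T/2-\sum_{j=1}^T(\xi_j-\bar y_j)$ for every $u$.*

(v) *If $u\in\mathcal U_s$, then $\nabla h(u)\in\mathcal U_{s+1}$.*

*Proof* (i) We have $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz. Hence the gradients of $q$, $r$ and $b$ have norms at most $3/2$, $1$ and $9$, respectively. Their Lipschitz constants are at most $6$, $3/2$ and $252$. It follows that $|\partial h/\partial\xi_j|\le1$ and $\|\nabla_{y_j}h\|\le19$, which gives the first bound. The brackets in (8) depend on disjoint groups of variables. The gradient of each has Lipschitz constant at most $3/2+2\cdot252+9+1<520$.

(ii) Let $j$ be the first index with $q(y_j)<1/2$, and let $j=T+1$ if there is none. Either $j=1$ or $b(y_{j-1})=0$, so $\partial h/\partial\xi_j=-1$. This settles the case $j=T+1$. For $j\le T$, the derivative of $r(y_j)$ along $d_j$ is $q(y_j)$. The derivative of $b(y_j)$ along $d_j$ is nonpositive, and $1+\tanh\xi_{j+1}>0$. Thus $\nabla h(u)^\top d_j\le-1+q(y_j)\le-1/2$.

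(iii) The linear terms contribute zero. Since $r$ is convex and $r(0)=0$, we have $r(y)-\nabla r(y)^\top y\le0$. Since $|s\chi'(s)|\le3/2$, we have $|\nabla b(y)^\top y|\le9$. Also $|s\tanh'(s)|\le1$. Each product in (8) therefore contributes at most $2+18+1=21$.

(iv) The inequality $\int_0^s\chi\ge s-1/2$ gives $r(y_j)\ge\bar y_j-1/2$. The products in (8) are nonnegative.

(v) Since $\chi(0)=\chi'(0)=0$, the derivative $\partial h/\partial y_{j,i}$ vanishes whenever $y_{j,i}=0$. The coordinate $\xi_1$ has level $1$. If $\operatorname{lev}(\xi_{j+1})>s+1$, then $s<jM$. Hence $\xi_{j+1}=0$ and $y_{j,i}=0$ for $i\ge M$. It follows that $q(y_j)\le1/4$, $b(y_j)=1$ and $\partial h/\partial\xi_{j+1}=-1+\tanh'(0)=0$. □

We now turn $h$ into a robust constraint. Given $0<\varepsilon\le10^{-7}LD^2$, put

$$
T:=\big\lfloor10^{-7}LD^2/\varepsilon\big\rfloor,\qquad \sigma:=23\sqrt{\varepsilon/(LT)}. \tag{9}
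$$

Then

$$
66T\sigma\le\frac D2,\qquad \frac{\varepsilon}{T\sigma^2}=\frac L{529},\qquad \frac\varepsilon{T\sigma}=\frac{\sqrt{L\varepsilon}}{23\sqrt T}. \tag{10}
$$

**Lemma 4.2** *Let $V_1$ be nonempty, compact and convex. Let $\ell(u,v)$ be a bilinear function such that*

$$
\ell(d_j,\cdot)=0\quad(1\le j\le T+1),\qquad \max_{v\in V_1}\ell(u,v)\ge\sum_{j=1}^T(\xi_j-\bar y_j)\quad\forall u. \tag{11}
$$

*Let $U$ be an $n\times n_0$ matrix with orthonormal columns. Consider (RMOP) with $k=m=1$, $Q=\mathbb R_+$, $e=1$, $a=0$, $f=0$, $X=B(0,D/2)$ and*

$$
g_1(x,v):=\frac\varepsilon T\big[h(u)+2T+\ell(u,v)\big],\qquad u=U^\top x/\sigma. \tag{12}
$$

*Then the following assertions hold.*

(i) *(A1) is satisfied with a direction that does not depend on $v$.*

(ii) *Some $x\in X$ satisfies $\varphi_1(x)\le-2\varepsilon$, and $(f,g)$ is type I generalized convex in the sense of [6] at every point of $\mathbb R^n$.*

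(iii) *If the last coordinate of $U^\top x$ is zero, then $x$ is not an $\varepsilon$-solution.*

*Proof* (i) Let $y\in X$ and $u=U^\top y/\sigma$. Choose $j$ by Lemma 4.1(ii), and put

$$
d:=-y+46T\sigma Ud_j.
$$

By (10), $y+d\in X$. Hence $d\in T_X(y)$ and $\|d\|\le D$. For every $v\in V_1$, Lemma 4.1(iii) and (11) give

$$
\begin{aligned}
\frac T\varepsilon\big[g_1(y,v)+\nabla_xg_1(y,v)^\top d\big]
&=h(u)-\nabla h(u)^\top u+2T+46T\,\nabla h(u)^\top d_j\\
&\le21T+2T-23T=0.
\end{aligned}
$$

The condition on $f$ in (1) is trivial.

(ii) At $u=6Td_{T+1}$, we have $h(u)\le-4T$ and $\ell(u,\cdot)=0$. Thus $x=6T\sigma Ud_{T+1}$ has the required property. At any $y\in\mathbb R^n$, choose $j$ as in (i). Then $\nabla_xg_1(y,v)^\top Ud_j\le-\varepsilon/(2T\sigma)$ for all $v$. Since $V_1$ is compact, a sufficiently large multiple of $Ud_j$ satisfies the type I inequality for any given $x$.

(iii) By Lemma 4.1(iv) and (11), $\varphi_1(x)\ge(\varepsilon/T)(2T-T/2)>\varepsilon$. □

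## 5 Lower Complexity Bounds for (RMOP)

In this section, we make two choices of $\ell$, one for each oracle. The matrix $U$ is then selected adversarially, as in [7,9,12].

**Theorem 5.1** (Lower bound for the gradient oracle) *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c\min\{LD^2,LR^2,G^2/L\}$. For every deterministic method making at most*

$$
c\,\frac{LD^2}\varepsilon\cdot\frac{\min\{G,LR\}}{\sqrt{L\varepsilon}} \tag{13}
$$

*calls of the gradient oracle, there is a problem satisfying (A1) and (A3) on which it does not return an $\varepsilon$-solution. The problem has $f=0$ and one constraint, which is affine in the uncertain parameter. The sets $X$ and $V_1$ are Euclidean balls whose dimensions are of order (13).*

*Proof* Take $T$ and $\sigma$ from (9), and put

$$
M:=\left\lfloor\frac{\min\{G,LR\}}{184\sqrt{L\varepsilon}}\right\rfloor.
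$$

For small $c$, both $T$ and $M$ are positive and $TM$ is at least (13). It suffices to show that $TM$ calls are not enough.

Write $y_{j,0}:=K^{-1/2}\xi_j$, and define a linear mapping $E:\mathbb R^{n_0}\to\mathbb R^{TK}$ by

$$
(Eu)_{j,i}:=y_{j,i-1}-y_{j,i},\qquad 1\le j\le T,\quad1\le i\le K.
$$

Then $\|E\|\le2$ and $Ed_j=0$ for all $j$. Let $(Eu)_j\in\mathbb R^K$ denote the $j$th block of $Eu$. By the Cauchy–Schwarz inequality,

$$
\sum_{j=1}^T(\xi_j-\bar y_j)=K^{-1/2}\sum_{j=1}^T\sum_{i=1}^K(y_{j,0}-y_{j,i})\le K\sum_{j=1}^T\|(Eu)_j\|\le K\sqrt T\,\|Eu\|. \tag{14}
$$

Put $n:=n_0+TM+1$ and $n_1:=TK+TM$. Let $V_1$ be the ball of radius $\sigma K\sqrt T$ about the origin of $\mathbb R^{n_1}$. For an $n_1\times TK$ matrix $U_1$ with orthonormal columns, set

$$
\ell(u,v):=(U_1^\top v/\sigma)^\top Eu.
$$

By (14), condition (11) holds, so Lemma 4.2 applies.

We next check (A3). By (10) and Lemma 4.1(i), the gradient of $g_1$ is Lipschitz with constant $(520+2)L/529\le L$. Moreover,

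$$
\operatorname{diam}V_1=184M\sqrt{\varepsilon/L}\le R,\qquad
\|\nabla_xg_1\|\le\frac{\sqrt{L\varepsilon}}{23}(20+2K)\le\frac{28}{23}M\sqrt{L\varepsilon}\le G.
$$

Give the coordinate $(j,i)$ of $\mathbb R^{TK}$ the level of $y_{j,i}$, and let $\mathcal V_s$ be the span of the coordinates of level at most $s$. The definition of $E$ shows that $E\,\mathcal U_s\subseteq\mathcal V_{s+1}$ and $E^\top\mathcal V_s\subseteq\mathcal U_s$. Together with Lemma 4.1(v), this gives the following property: if $U^\top x\in\mathcal U_s$ and $U_1^\top v\in\mathcal V_s$, then the oracle's answer at $(x,v)$ depends only on those coordinates and on the columns of $U$ and $U_1$ of level at most $s+1$.

We choose the columns while the method runs. When it makes its $s$th query $(x^s,v^s)$, choose the columns of $U$ of level $s$ orthogonal to all earlier columns and to $x^1,\dots,x^s$. Choose those of $U_1$ in the same way, using $v^1,\dots,v^s$. When the method stops, choose all remaining columns orthogonal to the earlier columns and to the queries, and those of $U$ also orthogonal to the output. The dimensions $n$ and $n_1$ leave room for these choices.

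For the final matrices, $U^\top x^s\in\mathcal U_{s-1}$ and $U_1^\top v^s\in\mathcal V_{s-1}$. Hence the $s$th answer is determined by the columns chosen up to that moment, and all answers are consistent with the final problem. The coordinate $\xi_{T+1}$ has level $TM+1$, so its column is chosen after the method stops and is orthogonal to the output. By Lemma 4.2(iii), the output is not an $\varepsilon$-solution. □

**Remark 5.1** In this example, one gradient call at $x$ determines the affine function $g_1(x,\cdot)$, and hence an exact worst-case scenario. Thus the difficulty does not lie in the maximization over $V_1$. By Lemma 4.2, it is also not removed by assuming the robust Slater condition, type I generalized convexity, or a direction common to all scenarios.

**Theorem 5.2** (Lower bound for the worst-case oracle) *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c\min\{LD^2,G^2/L\}$. For every deterministic method making at most*

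$$
c\,\frac{LG^2D^4}{\varepsilon^3} \tag{15}
$$

*calls of the worst-case oracle, there is a problem satisfying (A1) and (A2), with an admissible oracle, on which it does not return an $\varepsilon$-solution. The problem has $f=0$ and one constraint, which is affine in the uncertain parameter and has an $L$-Lipschitz gradient in $x$. The set $X$ is a ball, $V_1$ is a simplex, and their dimensions are of order (15).*

*Proof* Take $T$ and $\sigma$ from (9), and put $M:=\lfloor TG^2/(L\varepsilon)\rfloor$ and $n:=n_0+TM+1$. For small $c$, both $T$ and $M$ are positive, $TM$ is at least (15), and $\sqrt{L\varepsilon}\le G/2$.

For $1\le j\le T$ and $1\le i\le K$, define

$$
\ell_{j,i}(u):=\sum_{l<j}(\xi_l-\bar y_l)+\xi_j-\sqrt K\,y_{j,i}.
$$

Let $V_1$ be the unit simplex of $\mathbb R^{TK}$, and put $\ell(u,v):=\sum_{j,i}v_{j,i}\ell_{j,i}(u)$. Every $\ell_{j,i}$ vanishes on $d_1,\dots,d_{T+1}$, and

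$$
\frac1K\sum_{i=1}^K\ell_{j,i}(u)=\sum_{l\le j}(\xi_l-\bar y_l). \tag{16}
$$

Taking $j=T$ proves (11), so Lemma 4.2 applies.

Since $\|\nabla\ell_{j,i}\|^2\le2T+K$, (10) and Lemma 4.1(i) give

$$
\|\nabla_xg_1\|\le\frac{\sqrt{L\varepsilon}}{23\sqrt T}\big(22\sqrt T+\sqrt K\big)\le\frac G2+\frac{2G}{23}\le G.
$$

The gradient in $x$ is $L$-Lipschitz, so (A2) holds.

Let the oracle return the vertex of $V_1$ corresponding to the lexicographically first pair $(j,i)$ that maximizes $\ell_{j,i}(u)$. Suppose that $u\in\mathcal U_s$ with $s<TM$, and write $s+1=(j-1)M+i$ with $1\le i\le M$. Then $y_{j,i'}=0$ for $i'\ge i$, and all later blocks of $u$ vanish. This has two consequences.

- For $i'>i$, we have $\ell_{j,i'}(u)=\ell_{j,i}(u)$.
- For $j'>j$, every $\ell_{j',i'}(u)$ equals the average (16), which is at most $\max_{i''\le i}\ell_{j,i''}(u)$.

Hence the returned pair does not come after $(j,i)$. Its linear form involves only coordinates of level at most $s+1$. By Lemma 4.1(v), the oracle's answer depends only on $u$ and on the columns of $U$ of level at most $s+1$.

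We can therefore choose $U$ exactly as in the proof of Theorem 5.1. After at most $TM$ calls, the output is orthogonal to the last column of $U$, and Lemma 4.2(iii) applies. □

**Remark 5.2** The proof remains valid if each answer also contains the values and gradients, at the query point, of all scenarios reported earlier. Their linear forms involve only levels that have already been revealed. Thus (15) also applies to methods that store and re-evaluate generated scenarios.

The bound also applies to nonsmooth problems without uncertainty. Since the direction in Lemma 4.2(i) is common to all scenarios, the single constraint $\varphi_1(x)\le0$ satisfies (A1) and (A2).

Combining Theorems 3.1, 3.2, 5.1 and 5.2 gives the result announced in Sect. 1.

**Corollary 5.1** *Let $R=D$ and $G=LD$, and suppose that $\kappa=LD^2/\varepsilon$ exceeds a sufficiently large absolute constant. Consider the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every problem with at most $m\ge1$ constraints, in all dimensions.*

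(i) *Under (A1) and (A3), with the gradient oracle, this number is $\Omega(\kappa^{3/2})$ and $O\big(\kappa^{3/2}\log^6((m+2)\kappa)\big)$.*

(ii) *Under (A1) and (A2), with the worst-case oracle, this number is $\Omega(\kappa^3)$ and $O(\kappa^3\log\kappa)$.*

More generally, Theorems 3.1 and 5.1 match up to logarithms whenever $G=LR$ and $R\le D$. The complexity is then $L^{3/2}D^2R/\varepsilon^{3/2}$. Theorems 3.2 and 5.2 match up to one logarithm throughout the range of Theorem 5.2.

## 6 Conclusions

We have studied robust multiobjective problems with concave uncertainty under type II generalized convexity with bounded tangent directions. For smooth or weakly convex data, these problems can be solved to global $\varepsilon$-accuracy with polynomially many oracle calls, independently of the dimensions and without knowledge of the directions. They are nevertheless strictly harder than convex problems. For deterministic methods in high dimension, the optimal exponent of $1/\varepsilon$ rises from $1$ to $3/2$ for the gradient oracle, and from $2$ to $3$ for the worst-case oracle.

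Several questions remain open. Our lower bounds do not cover randomized methods, and we have not shown that they hold within the narrower class of Example 2.1. It would also be interesting to remove the logarithmic factors, and to determine the exact dependence of the smooth complexity on $G$ outside the range in which our bounds match.
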